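\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\HYP}{\mathrm{HYP}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Hierarchical Clustering: a $1-1.09\sqrt{\eps}$ Revenue Approximation\\ for Nearly Perfect Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The revenue goal function of Moseley and Wang scores a tree $T$ on $n$ data points by $\sum_{i<j}w_{ij}(n-|T_{ij}|)$. This is less than $nW$, where $W$ is the total weight. Alon, Azar and Vainstein (COLT 2020) gave a $0.585$ approximation for it. Their algorithm can lose a third of the revenue even when the optimum is $(1-o(1))nW$.

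We give an algorithm whose ratio tends to $1$ on such instances, at close to the best possible rate. First, if the optimum is at least $(1-\eps)nW$ and $\eps$ is small, we obtain revenue $(1-1.09\sqrt\eps)nW$ in polynomial time. More precisely, the loss can be brought down to $(\sqrt{3/2}\,\gamma+o(1))\sqrt\eps$, where $\gamma$ is an isoperimetric constant of hierarchical partitions of Gaussian space. Second, under the Small Set Expansion hypothesis a loss of $(\gamma-o(1))\sqrt\eps$ cannot be avoided. The optimal loss is thus determined up to a factor of $1.23$. The worst-case constant over all instances is not improved.
\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) tree describes a data set at all resolutions at once. Its leaves are the data points and each internal node stands for the cluster of points below it. Dasgupta \cite{Das} proposed to judge such a tree by the sizes of the clusters in which similar points are separated. The input is a graph $G=(V,E,w)$ on $n$ points, with nonnegative similarity weights summing to $W$. Write $|T_{ij}|$ for the size of the smallest cluster of $T$ containing $i$ and $j$. Dasgupta minimizes $\sum w_{ij}|T_{ij}|$, and Moseley and Wang \cite{MW} maximize the revenue
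\[
R(T)=\sum_{\{i,j\}\in E}w_{ij}(n-|T_{ij}|).
\]

Random splitting and average linkage are $1/3$ approximations for the revenue \cite{MW}. The ratio was raised to $0.3364$ in \cite{CCN}, to $0.4246$ in \cite{ACE}, and to $0.585$ by Alon, Azar and Vainstein \cite{AAV}, whose bound is the best published one we know of. Their algorithm computes one good bisection and then splits at random. It therefore profits little from a strong cluster structure. On a perfect matching, for instance, the optimum is $(n-2)W$ and the algorithm gains at most $(\frac23+o(1))nW$.

We ask how much revenue can be found when the optimum, $OPT$, is at least $(1-\eps)nW$.\\

\noindent\textbf{Our contributions.} The answer is governed by one constant $\gamma\in[0.6,0.887]$, defined in Theorem \ref{thm:gauss}.
\begin{itemize}
\item We give a randomized polynomial time algorithm with expected revenue at least
\[
\bigl(1-1.086\sqrt\eps-O(\eps^{0.55})\bigr)nW .
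\]
For fixed $\eps$ the coefficient $1.086$ may be replaced by $\sqrt{3/2}\,\gamma+o(1)$, where $o(1)$ tends to $0$ with $\eps$ (see Theorem \ref{thm:alg}). Nothing is assumed about the weights or the degrees.
\item We show that under the Small Set Expansion hypothesis it is NP-hard to gain more than $(1-(\gamma-o(1))\sqrt\eps)nW$ on these instances (see Theorem \ref{thm:hard}). So the loss of our algorithm is asymptotically optimal up to the factor $\sqrt{3/2}<1.23$.
\end{itemize}

\begin{remark}
Returning the better of our tree and that of \cite{AAV} gives the ratio
\[
\max\bigl\{0.585,\ 1-2.23\sqrt\eps,\ 1-1.086\sqrt\eps-O(\eps^{0.55})\bigr\},\qquad \eps=1-\frac{OPT}{nW},
\]
on every instance. This strengthens the theorem of \cite{AAV} for small $\eps$, and leaves its minimum over $\eps$ unchanged. The order $\sqrt\eps$ by itself follows from standard hyperplane rounding (Lemma \ref{lem:hyp}) and, for hardness, from \cite{RST}. The main work lies in tying both bounds to the same constant.
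\end{remark}

\noindent\textbf{Techniques.} A semidefinite program gives a metric in which an average edge has length at most $\eps$. Cutting out a ball of this metric costs only $O(\eps)$, which is negligible next to $\sqrt\eps$. We therefore cut out balls for as long as this makes progress. When it stops, most pairs in each cluster are at nearly the same distance. Since all binary trees have the same cost on a clique \cite{Das}, this distance is essentially at least $2/3$ of the relative size of the cluster. This is the source of the factor $3/2$. After recentering, the vectors of the cluster are nearly orthogonal. A random projection then makes them resemble a Gaussian sample, to which we apply a near optimal hierarchy of Gaussian space.

For the hardness we adapt the reduction of Raghavendra, Steurer and Tulsiani \cite{RST}. In the yes case we use a caterpillar tree ordered by a min-hash key, in the sense of Broder \cite{Bro}. In the no case we transfer an entire tree to Gaussian space, instead of one cluster at a time.\\

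\noindent\textbf{Related work.} Dasgupta's cost has an $O(\sqrt{\log n})$ approximation \cite{CC,CKMM}. Under the Small Set Expansion hypothesis \cite{RS} it has no constant approximation \cite{CC,RP}, and the revenue has no approximation scheme \cite{ACE}. These hardness results rest on \cite{RST}. Vainstein et al.\ \cite{VCC} gave an approximation scheme for the revenue on dense instances. We use their idea of replacing a tree by a sketch of constant size.

Semidefinite programs with spreading constraints were applied to HC in \cite{CC,CCN}. That triangle inequalities allow the low rank part of a solution to be cut at linear cost is known from work on Sparsest Cut \cite{GS,DV}. That nearly orthogonal vectors give predictable cluster sizes under Gaussian rounding is the idea behind the bisection algorithm of Raghavendra and Tan \cite{RT}. Our algorithm combines these two ideas.

\section{Notation and Preliminaries}

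We scale the weights so that $W=1$ and work with the \emph{cost} $C(T)=\sum w_{ij}|T_{ij}|/n$. Thus $R(T)=n(1-C(T))$. The optimal cost $C^*$ is attained by a binary tree, and $OPT\ge(1-\eps)nW$ means $C^*\le\eps$.

\begin{definition}
A hierarchy $H$ on a probability space with measure $\mu$ is a finite rooted binary tree of measurable sets, in which the root is the whole space and the two children of a node partition it. We denote by $H(x,y)$ the lowest node containing $x$ and $y$, and by $A'$ the sibling of a node $A$.
\end{definition}

A binary HC tree is a hierarchy on $V$ with the uniform measure. In every hierarchy,
\begin{equation}\label{eq:tele}
1-\mu(H(x,y))=\sum_{A\neq\text{root}}\mu(A')\,1_A(x)1_A(y).
\end{equation}
The next lemma is a version of the sketch of \cite{VCC} for general probability spaces.

\begin{lemma}\label{lem:sketch}
For every hierarchy $H$ and $0<\kappa<1$ there is a hierarchy $\tilde H$ with at most $8/\kappa$ nodes such that $\mu(\tilde H(x,y))\le\mu(H(x,y))+2\kappa$ for all $x,y$.
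\end{lemma}

\begin{proof}
Call a node heavy if its measure exceeds $\kappa$, and light otherwise. There are at most $1/\kappa$ heavy nodes with no heavy child. Each is a leaf or has measure at most $2\kappa$, and we make all of them leaves.

The nodes with exactly one heavy child form at most $2/\kappa$ paths. Going down each path, collect the light children into consecutive groups of measure at most $2\kappa$, all but the last having measure above $\kappa$. Replace each group by one leaf, split off at the top node of its stretch of the path. There are now at most $4/\kappa$ leaves.

Two points in a common leaf lie in a leaf of $H$ or in a set of measure at most $2\kappa$. For any other pair, $H(x,y)$ is either kept or replaced by the top node of its stretch, which is larger by at most $2\kappa$.
\end{proof}

For $\rho\in[0,1]$ we write $\Stab_\rho(f)=\E f(X)f(Y)$, where $X,Y$ are $\rho$-correlated. In Gaussian space this means $Y=\rho X+\sqrt{1-\rho^2}Z$, with $X,Z$ independent standard Gaussian vectors. In a finite product space it means that each coordinate is resampled with probability $1-\rho$. In both cases $\Stab_\rho(f)=\sum_k\rho^k\|f^{=k}\|_2^2$, where $f^{=k}$ is the degree $k$ part of $f$. We also use Gaussian hypercontractivity,
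\begin{equation}\label{eq:hyper}
\E f(X)g(Y)\le\|f\|_{1+\rho}\|g\|_{1+\rho}.
\end{equation}
The low degree influences $\Inf_j^{\le k}(f)$ are convex in $f$. If $f$ takes values in $[0,1]$, each is at most $1$ and their sum is at most $k$. See \cite{OD} for these facts.

\section{Existence of a Low Cost Gaussian Hierarchy}

For a hierarchy $H$ on $\mathbb R^N$ with the standard Gaussian measure $\mu$, and for $\delta\in[0,1]$, let
\[
c_H(\delta)=\E\,\mu(H(X,Y)),\qquad h(\delta)=\inf_{N,H}c_H(\delta),
\]
where $X,Y$ are $(1-\delta)$-correlated. For $\delta>1$ we set $c_H(\delta)=c_H(1)$.

\begin{theorem}\label{thm:gauss}
The limit $\gamma=\lim_{\delta\to0}h(\delta)/\sqrt\delta$ exists, and $0.6\le\gamma\le0.887$.
\end{theorem}

By \eqref{eq:tele}, $c_H(\delta)=1-\sum_A\mu(A')\Stab_{1-\delta}(1_A)$ for $\delta\le1$. Moreover, $c_H(0)$ is the sum of the squared measures of the leaves. This gives the following.

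\begin{observation}\label{obs:concave}
The function $c_H$ is nondecreasing and concave, and $c_H\ge1/M$ if $H$ has at most $M$ nodes. In particular, $c_H(\lambda\delta)\le\lambda c_H(\delta)$ for $\lambda\ge1$.
\end{observation}

Put $\theta=\arccos(1-\delta)$. Repeated halving by coordinate hyperplanes costs about $2\theta/\pi$ for small $\theta$. Three sectors do slightly better.

\begin{lemma}\label{lem:sectors}
For every integer $t\ge0$ there is an explicit hierarchy $H_t$ with $3^t$ leaves such that $c_{H_t}(\delta)\le1.969\,\theta/\pi+e^{-t}$.
\end{lemma}

\begin{proof}
Let $H_0$ be the trivial hierarchy. To form $H_t$, divide the plane of the first two coordinates by three rays from the origin into sectors of measures $0.42$, $0.29$ and $0.29$. Split off the large sector, then separate the small ones. In each sector continue with $H_{t-1}$ on the remaining coordinates.

A line through the origin separates $X$ from $Y$ with probability $\theta/\pi$. By symmetry, the segment $XY$ crosses a given ray with probability $\theta/2\pi$. Charge $1$ for crossing either ray of the large sector and $0.58$ for crossing the third ray. This covers the cost of pairs in different sectors. A pair lies in a sector of measure $s$ with probability at most $s$, and then its expected cost is $s\,c_{H_{t-1}}$. Hence
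\[
c_{H_t}\le1.29\,\theta/\pi+(0.42^2+2\cdot0.29^2)\,c_{H_{t-1}}=1.29\,\theta/\pi+0.3446\,c_{H_{t-1}}.
\]
The lemma follows, as $1.29/0.6554<1.969$ and $0.3446<1/e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We use the rotation argument of \cite{KKO}. The function $\phi(\theta)=h(1-\cos\theta)$ is nondecreasing on $[0,\pi/2]$. Let $X_t=X\cos t+Z\sin t$, where $X,Z$ are independent standard Gaussian vectors. Since $\mu(H(\cdot,\cdot))$ satisfies the triangle inequality, the points $X_0,X_{\theta_0/m},\dots,X_{\theta_0}$ show that $\phi(\theta_0)\le m\,\phi(\theta_0/m)$. Taking $m=\lceil\theta_0/\theta\rceil$ gives $\liminf_{\theta\to0}\phi(\theta)/\theta\ge\phi(\theta_0)/\theta_0$. So $\phi(\theta)/\theta$ tends to its supremum as $\theta\to0$.

By Lemma \ref{lem:sectors} this supremum is at most $1.969/\pi$. Among three points, at most one lies outside the lowest node containing the other two. Applied to three independent points, this gives $\phi(\pi/2)\ge2/3$, so the supremum is at least $4/(3\pi)$. Finally $\theta/\sqrt\delta\to\sqrt2$, which gives the stated bounds.
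\end{proof}

\section{A $1-1.09\sqrt\eps$ Approximation for the Revenue Goal Function}

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item[(a)] There is a randomized algorithm, running in expected polynomial time, which for every instance returns a tree $T$ with
\[
\E\,C(T)\le\min\bigl\{2.23\sqrt{C^*},\ 1.086\sqrt{C^*}+O\bigl((C^*)^{0.55}\bigr)\bigr\}.
\]
\item[(b)] For every fixed $0<\eps\le2/3$ there is such an algorithm which, whenever $C^*\le\eps$, achieves
\[
\E\,C(T)\le h(3\eps/2)+O(\eps^{0.55})=\bigl(\sqrt{3/2}\,\gamma+o(1)\bigr)\sqrt\eps .
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\noindent\textbf{Defining the relaxation:} The variables are unit vectors $v_i$ and, for distinct $i,j,k$, numbers $y_{ij|k}=y_{ji|k}\ge0$. Put $d_{ij}=1-\langle v_i,v_j\rangle=\frac12\|v_i-v_j\|^2$. We minimize $\sum w_{ij}d_{ij}$ subject to
\begin{align}
&d_{ij}\le d_{ik}+d_{kj},\label{eq:tri}\\
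&y_{ij|k}+y_{ik|j}+y_{jk|i}=1,\qquad d_{ij}=1-\tfrac1n\textstyle\sum_{k\ne i,j}y_{ij|k}\quad(i\ne j),\label{eq:trip}\\
&\textstyle\sum_{k\in S}d_{ik}\ge\frac1n\bigl(2+3+\dots+(|S|+1)\bigr)\qquad(S\subseteq V\setminus\{i\}).\label{eq:spread}
\end{align}
The constraints \eqref{eq:spread} can be separated by sorting, so the program is solvable in polynomial time. As is customary, we ignore the arbitrarily small numerical error.

Every binary tree $T$ gives a feasible solution with $d_{ij}=|T_{ij}|/n$ for $i\neq j$. Let $y_{ij|k}$ indicate that $k\notin T_{ij}$. Give $v_i$ the coordinate $\sqrt{|A'|/n}$ for each non-root node $A$ containing $i$, and a private coordinate $1/\sqrt n$. The inner products are then given by \eqref{eq:tele}. Constraint \eqref{eq:spread} holds because the $l$-th nearest point $k\ne i$ has $|T_{ik}|\ge l+1$. Hence the value of the program is at most $C^*$.

Fix an optimal solution. By \eqref{eq:trip}, $2/n\le d_{ij}\le1$ for $i\ne j$. Also by \eqref{eq:trip}, the sum of $nd_{ij}$ over the pairs in a set $S$ is at least $2\binom{|S|}2+2\binom{|S|}3$. Thus, for independent uniform $i,k\in S$,
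\begin{equation}\label{eq:avg}
\E_{i,k\in S}\,d_{ik}\ge\tfrac23\,s\,(1-|S|^{-2}),\qquad\text{where } s=|S|/n .
\end{equation}

Small sets are handled by a simple procedure, $\HYP$. It splits the vectors $v_i$ of the set by independent random hyperplanes through the origin, as in \cite{GW}, until only singletons remain.

\begin{lemma}\label{lem:hyp}
The tree built by $\HYP$ on $S$ satisfies $\E|T_{ij}|/n\le\frac{\pi}{\sqrt2}\sqrt{s\,d_{ij}}$ for all distinct $i,j\in S$.
\end{lemma}

\begin{proof}
The angle $\theta_{ij}$ between $v_i$ and $v_j$ lies between $\sqrt{2d_{ij}}$ and $\frac\pi2\sqrt{d_{ij}}$. A third point $k$ belongs to $T_{ij}$ only if the first hyperplane splitting $\{i,j,k\}$ separates $i$ from $j$. This has probability at most $\theta_{ij}/\theta_{ik}$.

By \eqref{eq:spread}, the partial sums of the numbers $d_{ik}$, $k\in S\setminus\{i\}$, taken in increasing order, are at least those of $2/n,3/n,\dots$. Since $x^{-1/2}$ is convex and decreasing, weak majorization gives
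\[
\sum_{k\in S\setminus\{i\}}d_{ik}^{-1/2}\le\sum_{l=2}^{|S|}\sqrt{n/l}\le2\sqrt n\,\bigl(\sqrt{|S|}-1\bigr).
\]
So $\E|T_{ij}|\le2+\frac\pi{\sqrt2}\sqrt{nd_{ij}}\,(\sqrt{|S|}-1)$. The lemma follows because $nd_{ij}\ge2$.
\end{proof}

\noindent\textbf{Defining the algorithm:} Algorithm $\ALG$ takes a number $\eps\ge\sum w_{ij}d_{ij}$ and a Gaussian hierarchy $H$ on $\mathbb R^N$ with at most $M=\eps^{-2}$ nodes. Put $\kappa=\eps^{1/7}$ and $L=\ln M$, and assume $\kappa\le1/20$. A node of $H$ is \emph{heavy} if its measure exceeds $\kappa$, and \emph{light} otherwise. For $S\subseteq V$ let
\[
\sigma(S)=\E_{i,k,p\in S}\,|d_{ip}-d_{kp}| .
\]
Call $S$ \emph{small} if $s\le\kappa$, and \emph{flat} if it is not small and $\sigma(S)\le\kappa^3s$. The algorithm starts from the cluster $V$ and proceeds as follows. A split with an empty side creates no node.

\begin{enumerate}
\item While some cluster $S$ is neither small nor flat, choose $p\in S$ and $\tau\in[0,1]$ uniformly. Split $S$ into $\{i\in S:d_{ip}\le\tau\}$ and the rest.
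\item In each flat cluster $S$ put $D_i=\E_{k\in S}d_{ik}$ and $D=\E_{i\in S}D_i$. Choose $\tau\in[\kappa,2\kappa]$ uniformly. Split $S$ into its \emph{core} $K=\{i\in S:D_i\ge(1-\tau)D\}$ and the rest.
\item In each such $S$ let $u_i=v_i-\E_{k\in S}v_k$. For $i\in K$ let $\hat u_i=u_i/\|u_i\|$ and $X_i=\Gamma\hat u_i\in\mathbb R^N$, where $\Gamma$ has independent standard Gaussian entries. Split $K$ top down as $H$ splits the points $X_i$, stopping at light nodes and at leaves.
\item Run $\HYP$ on every remaining cluster.
\end{enumerate}

We say that a pair pays $|T_{ij}|/n$ in the step that separates it. The first step costs only a multiple of $d_{ij}$.

\begin{lemma}\label{lem:balls}
The expected payment of $\{i,j\}$ in Step 1 is at most $4\kappa^{-3}\ln(1+1/\kappa)\,d_{ij}$.
\end{lemma}

\begin{proof}
Follow the cluster $S$ that contains $i$. One iteration on $S$ separates $i$ from $k\in S$ with probability $\E_p|d_{ip}-d_{kp}|$. By \eqref{eq:tri} this is at most $d_{ik}$, so the iteration costs $\{i,j\}$ at most $s\,d_{ij}$ in expectation.

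On the other hand, $|d_{kp}-d_{lp}|\le|d_{ip}-d_{kp}|+|d_{ip}-d_{lp}|$. So the average of the separation probability over $k\in S$ is at least $\sigma(S)/2\ge\kappa^3s/2$, and $s$ drops by at least $\kappa^3s^2/2$ in expectation. As $s>\kappa$, the potential $\ln(s+\kappa)$ drops by at least $\kappa^3s/4$ in expectation. Its total drop is at most $\ln(1+1/\kappa)$. Therefore the expected sum of $s$ over these iterations is at most $4\kappa^{-3}\ln(1+1/\kappa)$.
\end{proof}

Since $s>\kappa$ in every iteration and $\eps\ge2/n$, the same bound shows that Step 1 takes expected polynomial time. Next we describe the geometry of a flat cluster. We set $\hat u_k=0$ for $k\in S\setminus K$.

\begin{lemma}\label{lem:flat}
Let $S$ be flat. Then $D\ge s/2$, and for every choice of $\tau$ in Step 2:
\begin{enumerate}
\item[(i)] $|S\setminus K|\le2\kappa^2|S|$;
\item[(ii)] $1-\langle\hat u_i,\hat u_j\rangle\le\dfrac{3d_{ij}}{2(1-5\kappa)s}$ for all $i,j\in K$;
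\item[(iii)] $\E_{k\in S}\langle e,\hat u_k\rangle^2\le2\kappa^{3/2}$ for every unit vector $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|S|>\kappa n\ge2\kappa^{-6}$, so \eqref{eq:avg} gives $D\ge\frac23(1-\kappa)s\ge s/2$. By Jensen's inequality, both $\E_k|D_k-D|$ and $\E_{k,l}|d_{kl}-D_l|$ are at most $\sigma(S)\le\kappa^3s$. Markov's inequality now gives (i).

Expanding the inner product,
\[
\langle u_k,u_l\rangle=(D_k-D)+(D_l-d_{kl}).
\]
For $i\in K$ this yields $\|u_i\|^2=2D_i-D\ge(1-4\kappa)D\ge\frac23(1-5\kappa)s\ge s/2$. Item (ii) follows from $2d_{ij}=\|u_i-u_j\|^2\ge\|u_i\|\|u_j\|\,\|\hat u_i-\hat u_j\|^2$.

The same identity gives $\E_{k,l}|\langle u_k,u_l\rangle|\le2\kappa^3s$, and hence $\E_{k,l}\langle\hat u_k,\hat u_l\rangle^2\le4\kappa^3$. The left side is the squared Frobenius norm of the matrix $\E_k\hat u_k\hat u_k^{\mathsf T}$. It bounds the squared operator norm, which proves (iii).
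\end{proof}

Item (iii) holds in every direction. This lets us bound the cost of every pair, so it does not matter if the weight is concentrated on a few atypical points.

\begin{lemma}\label{lem:round}
Condition on Step 1 leaving $i$ and $j$ in a flat cluster $S$. Then
\[
\E|T_{ij}|/n\le\bigl(1+O(L^2\sqrt\kappa)\bigr)\,c_H(3d_{ij}/2)+O\bigl(\kappa^{3/8}\sqrt{d_{ij}}\bigr)+O(d_{ij}/\kappa).
\]
\end{lemma}

\begin{proof}
Write $d=d_{ij}$. As $|D_i-D_j|\le d$, Step 2 separates the pair with probability at most $d/(\kappa D)$. This contributes at most $2d/\kappa$. If both points are outside $K$, Lemmas \ref{lem:hyp} and \ref{lem:flat}(i) bound the expected cost by $O(\kappa\sqrt d)$.

Now fix $K$ with $i,j\in K$, and let $\delta=1-\langle\hat u_i,\hat u_j\rangle$. If $\delta>1$, then by Lemma \ref{lem:flat}(ii) the cost is at most $s\le2d$. So assume $\delta\le1$. Let $A^*=H(X_i,X_j)$ and $c=c_H(\delta)=\E\mu(A^*)$. Let $r_k$ be the length of the projection of $\hat u_k$ onto the span of $\hat u_i$ and $\hat u_j$. By Lemma \ref{lem:flat}(iii),
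\begin{equation}\label{eq:r}
\E_{k\in S}\,r_k^2\le4\kappa^{3/2},\qquad\E_{k\in S}\,r_k\le2\kappa^{3/4}.
\end{equation}

\emph{The contribution of heavy $A^*$.} In this case every $k\in T_{ij}$ has $X_k\in A^*$. For $k\in K$ let $P_k$ be the probability that $A^*$ is heavy and contains $X_k$. By Markov's inequality, $P_k\le c/\kappa$.

For a second bound put $r=r_k$ and write $X_k=rZ+\sqrt{1-r^2}Z'$. Here $Z$ and $Z'$ are standard Gaussian, $Z$ is determined by $(X_i,X_j)$, and $Z'$ is independent of $(X_i,X_j)$. For each node $A$, apply \eqref{eq:hyper} to $f(Z)=\Pr[A^*=A\mid Z]\in[0,1]$ and $g=1_A$. Summing over $A$, and using concavity and $c\ge1/M$,
\[
P_k\le\sum_A\bigl(\Pr[A^*=A]\,\mu(A)\bigr)^{\frac1{1+r}}\le c\,(M/c)^{\frac r{1+r}}\le c\,e^{2Lr}.
\]
We use this bound if $2Lr\le1$ and the first bound otherwise. In both cases
\[
P_k\le c\,\bigl(1+4Lr_k+4L^2r_k^2/\kappa\bigr).
\]
By \eqref{eq:r}, the contribution is at most $\frac1n\sum_kP_k\le sc\,(1+O(L^2\sqrt\kappa))$. By Lemma \ref{lem:flat}(ii) and Observation \ref{obs:concave}, $sc\le c_H(3d/2)/(1-5\kappa)$.

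\emph{The contribution of light $A^*$.} Now $X_i$ and $X_j$ lie in the same topmost light node, and the pair is separated by $\HYP$. Let $s'n$ be the number of $k\in K$ for which $X_k$ shares a topmost light node with $X_i$. For every set $B$, the Hermite expansion gives $\Pr[X_i,X_k\in B]\le\mu(B)^2+r_k\mu(B)$. Summing over the topmost light nodes, which are disjoint, we get $\E s'\le\kappa+2\kappa^{3/4}$. By Lemma \ref{lem:hyp} and Jensen's inequality, the contribution is $O(\sqrt{d\,\E s'})=O(\kappa^{3/8}\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
A pair that Step 1 leaves in a small cluster has expected cost $O(\sqrt{\kappa d_{ij}})$, by Lemma \ref{lem:hyp}. Together with Lemmas \ref{lem:balls} and \ref{lem:round}, this gives for every pair
\[
\E|T_{ij}|/n\le\bigl(1+O(L^2\sqrt\kappa)\bigr)c_H(3d_{ij}/2)+O\bigl(\kappa^{3/8}\sqrt{d_{ij}}\bigr)+O(\kappa^{-3}Ld_{ij}).
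\]
The right side is concave and nondecreasing in $d_{ij}$, and $\sum w_{ij}d_{ij}\le\eps=\kappa^7$. So, provided that $c_H(3\eps/2)=O(\sqrt\eps)$,
\begin{equation}\label{eq:final}
\E\,C(T)\le c_H(3\eps/2)+O(L^2\kappa^4+\kappa^{31/8})=c_H(3\eps/2)+O(\eps^{0.55}).
\end{equation}
If $\kappa>1/20$, the term $O(\eps^{0.55})$ covers the cost of any tree.

For (a), let $\eps\le C^*$ be the value of the program and take $H=H_t$ with $t=\lceil\ln(1/\eps)\rceil$. This hierarchy has at most $6\eps^{-1.1}\le M\le n^2$ nodes. By Lemma \ref{lem:sectors},
\[
c_H(3\eps/2)\le\tfrac{1.969}\pi\sqrt{3\eps}+O(\eps)\le1.086\sqrt\eps+O(\eps).
\]
We also run $\HYP$ on all of $V$, at expected cost at most $\frac\pi{\sqrt2}\sqrt\eps\le2.23\sqrt\eps$, and return the better tree.

For (b), take a hierarchy of cost at most $h(3\eps/2)+\eps$. By Lemma \ref{lem:sketch}, we may reduce it to $8/\eps\le M$ nodes at an extra cost of $2\eps$. At a further cost of $\eps$, we may assume that its leaves are finite unions of (possibly unbounded) rational boxes. The result is a finite object that depends only on $\eps$, and we build it into the algorithm. Now apply \eqref{eq:final} and Theorem \ref{thm:gauss}.
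\end{proof}

\section{A Nearly Matching Hardness Result}

For a regular graph on a vertex set $U$ and for $S\subseteq U$, let $\mu(S)=|S|/|U|$. Let $\Phi(S)$ be the probability that one step of the random walk, from a uniform point of $S$, leaves $S$. We use the Small Set Expansion hypothesis \cite{RS} in the following equivalent form \cite[Appendix A.2]{RST}. For all $\eta>0$ and $\Lambda\ge1$ there is $\delta>0$ for which it is NP-hard to distinguish between two cases.
\begin{itemize}
\item Yes: some $S$ has $\mu(S)=\delta$ and $\Phi(S)\le\eta$.
\item No: every $S$ with $\delta/\Lambda\le\mu(S)\le\Lambda\delta$ has $\Phi(S)\ge1-\eta$.
\end{itemize}

\begin{theorem}\label{thm:hard}
Assume the Small Set Expansion hypothesis. For all $0<\eps<1$ and $\xi>0$, it is NP-hard to distinguish instances with $C^*\le\eps$ from instances with $C^*\ge h(\eps)-\xi$.
\end{theorem}

Since $h(\eps)=(\gamma+o(1))\sqrt\eps$, the two bounds differ by a factor of $\sqrt{3/2}+o(1)$.\\

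\noindent\textbf{Defining the reduction:} The construction, and the proofs of Lemmas \ref{lem:means} and \ref{lem:inf}, follow the method of \cite{RST}. Put $\rho=1-\eps$. The parameters are chosen in this order: a small $\beta$ with $1/\beta$ an integer, a large $\ell$, a large integer $q$, and then $\eta$ and $\Lambda$. The hypothesis supplies $\delta$, and we set $m=\lceil\ell/(\beta\delta)\rceil$.

Let $P$ be the walk operator of the given graph. Let $\tilde P$ be the walk that jumps to a uniform vertex with probability $\beta$ and otherwise follows $P$. Let $\Omega=\{1,\dots,q/\beta\}$, and call a label in $\Omega$ \emph{active} if it is at most $q$.

The data points are $V=(U\times\Omega)^m$. For $a\in U^m$ and $x\in\Omega^m$ define a random point $z(a,x)$ as follows. If $x_j$ is active, draw $u_j$ by one step of $\tilde P$ from $a_j$. Otherwise draw $u_j$ uniformly. Then put the entries $(u_j,x_j)$ in uniformly random order.

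To draw an edge, choose $a$ uniformly and choose $\rho$-correlated uniform $x,x'\in\Omega^m$. Join independent samples $z=z(a,x)$ and $z'=z(a,x')$. The weight of an edge is its probability. Each endpoint is uniform in $V$.

Loops have total weight at most $\beta+1/|U|$, because the first entry of $z'$ is inactive with probability $1-\beta$, and its vertex is then independent of $z$. Deleting the loops and rescaling changes the cost of every tree by at most this amount. We may assume that $|U|$ is large, so we keep the loops in the analysis.

\begin{lemma}\label{lem:yes}
In the yes case $C^*\le\frac{2\eps}{2+\eps}+o(1)$, where $o(1)$ tends to $0$ as $\beta,\eta\to0$ and $\ell,\,q/\ell^2\to\infty$.
\end{lemma}

\begin{proof}
Call an entry \emph{good} if its vertex is in $S$ and its label is active. The key of a data point is the least label of its good entries, or $\infty$ if there are none. Let $T$ split off the points of key $1$, then those of key $2$, and so on, with arbitrary subtrees inside the classes. Then $C(T)=\Pr[z''\in T_{zz'}]$, where $zz'$ is a random edge and $z''$ is an independent uniform point.

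Before the entries are permuted, call a coordinate \emph{shared} if its label was not resampled and its entries in $z$ and $z'$ are both good. Call the other good entries of $z$ and $z'$ \emph{private}. The number of good entries in each of the three points is binomial with mean $\lambda=m\beta\delta\in[\ell,\ell+1]$. The number of shared coordinates is binomial with mean $\rho\lambda\|\tilde P1_S\|_2^2/\delta$, and
\[
(1-\beta)^2(1-\eta)^2\,\delta\le\|\tilde P1_S\|_2^2\le\delta .
\]
So with probability $1-o(1)$ there are $(\rho+o(1))\lambda$ shared coordinates, $(2\eps+o(1))\lambda$ private entries and $(1+o(1))\lambda$ good entries of $z''$.

Given which items these are, their labels are independent and uniform in $\{1,\dots,q\}$. In particular they are distinct with probability $1-o(1)$. If the least label belongs to $z''$, then $z''$ is split off before $z$ and $z'$. If it is shared, then $z$ and $z'$ have a common key which $z''$ does not have. In both cases $z''\notin T_{zz'}$. The least label is private with probability $2\eps/(\rho+2\eps+1)+o(1)$, as required.
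\end{proof}

For the no case, given $A\subseteq V$ and $a\in U^m$, define $g_{a,A}:\Omega^m\to[0,1]$ by $g_{a,A}(x)=\Pr[z(a,x)\in A]$. The weight of the edges inside $A$ is $\E_a\Stab_\rho(g_{a,A})$. We show that for most $a$ this function has mean close to $\mu(A)=|A|/|V|$ and has small influences.

\begin{lemma}\label{lem:means}
$\E_a\bigl(\E_xg_{a,A}(x)-\mu(A)\bigr)^2\le\beta$.
\end{lemma}

\begin{proof}
For $f:U\times\Omega\to\mathbb R$, let $(Qf)(a_j)$ be the expectation of $f(u_j,x_j)$ given $a_j$. The operator $Q$ preserves constants and means. Only active labels contribute to its dependence on $a_j$. So if $\E f=0$, then
\[
\|Qf\|_2^2=\operatorname{Var}(Qf)\le\beta^2\,\E[f^2\mid\text{active}]\le\beta\|f\|_2^2 .
\]
Hence $Q^{\otimes m}$ also has norm at most $\sqrt\beta$ on functions of mean zero. Apply it to the average of $1_A-\mu(A)$ over all orders of the entries.
\end{proof}

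\begin{lemma}\label{lem:inf}
Given $\beta,\ell$, a number $0<\tau<1$ and an integer $k\ge1$, there are $\eta,\Lambda$ such that in the no case every $A\subseteq V$ satisfies $\Pr_a[\max_j\Inf_j^{\le k}(g_{a,A})\ge\tau]\le\beta$.
\end{lemma}

\begin{proof}
Suppose the conclusion fails for $A$. For $u\in U^m$ define $f_u$ like $g_{u,A}$, except that active coordinates keep the vertex $u_j$ and make no step. Then $g_{a,A}=\E f_u$, where $u$ is drawn from $a$ by $\tilde P^{\otimes m}$. Let $F_j(u)=\tau/2k$ if $\Inf_j^{\le k}(f_u)\ge\tau/2$, and let $F_j(u)=0$ otherwise. Then $\sum_jF_j(u)\le1$, and permuting the coordinates of $u$ permutes the values $F_j(u)$ accordingly.

If $\Inf_j^{\le k}(g_{a,A})\ge\tau$, then by convexity $F_j(u)\ne0$ with probability at least $\tau/2$. In that case $(\tilde P^{\otimes m}F_j)(a)\ge\tau^2/4k$. Summing over $j$ and using symmetry,
\[
\|\tilde P^{\otimes m}F_1\|_2^2\ge\zeta/m,\qquad\text{where }\zeta=\beta\tau^4/(16k^2).
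\]
For given $a_2,\dots,a_m$ let $\varphi(u_1)=\E F_1(u_1,u_2,\dots,u_m)$, where $u_j$ is drawn from $a_j$ by $\tilde P$ for $j\ge2$. By averaging, we can fix $a_2,\dots,a_m$ so that $\|P\varphi\|_2^2\ge\|\tilde P\varphi\|_2^2\ge\zeta/m$.

Let $J$ be the set of $j\ge2$ at which $\tilde P$ jumps. Given $J$, and with $u_1$ uniform, the coordinates in $J\cup\{1\}$ are exchangeable. Therefore $\E\varphi\le\E\frac1{|J|+1}\le\frac1{\beta m}$.

The function $\psi=(\varphi+P\varphi)/2$ takes values in $[0,1]$. It satisfies $\E\psi\le1/(\beta m)$ and $\langle\psi,P\psi\rangle\ge\frac12\|P\varphi\|_2^2\ge\zeta/2m$. For $S=\{\psi\ge\beta\zeta/8\}$ we get
\[
\frac{\zeta}{4m}\le\langle\psi,P\psi\rangle-\frac{\beta\zeta}4\,\E\psi\le\langle1_S,P1_S\rangle\le\mu(S)\le\frac8{\beta^2\zeta m}.
\]
So $1-\Phi(S)\ge\beta^2\zeta^2/32$, and $\mu(S)/\delta$ lies between two positive constants that depend only on $\beta,\ell,\zeta$. For small $\eta$ and large $\Lambda$ this contradicts the no case.
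\end{proof}

The last ingredient is the invariance principle, in the following form \cite[Theorem 3.20]{MOO}. Let $g:\Omega^m\to[0,1]$ and $t\in(0,1)$. Write $\sum_i(1-t)^ig^{=i}$ as a multilinear polynomial in an orthonormal basis of mean zero functions for each coordinate. Let $p$ be this polynomial evaluated at independent standard Gaussians. For every $\alpha>0$ there are $\tau,k$, depending only on $\alpha,t,|\Omega|$, such that $\max_j\Inf_j^{\le k}(g)\le\tau$ implies $\E\operatorname{dist}(p,[0,1])^2\le\alpha$. We need a standard consequence for partitions (compare \cite{IM}).

\begin{lemma}\label{lem:inv}
Given $M,\beta,\rho,\Omega$, there are $\tau,k$ with the following property. Let $g_1,\dots,g_b:\Omega^m\to[0,1]$, with $b\le M$, sum to $1$ and have all influences $\Inf_j^{\le k}$ at most $\tau$. Then there is a partition $B_1,\dots,B_b$ of a Gaussian space such that for every $I\subseteq\{1,\dots,b\}$,
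\[
|\mu(B_I)-\E g_I|\le\beta,\qquad\Stab_\rho(1_{B_I})\ge\Stab_\rho(g_I)-\beta .
\]
Here $g_I=\sum_{i\in I}g_i$ and $B_I=\bigcup_{i\in I}B_i$.
\end{lemma}

\begin{proof}
The polynomials $p_i$ of the functions $g_i$ sum to $1$. They satisfy $\E p_I=\E g_I$, $\|p_I\|_2\le1$ and $\Stab_\rho(p_I)=\Stab_{\rho(1-t)^2}(g_I)$. As $\rho<1$, we can choose $t$, depending only on $\rho$ and $\beta$, so that the last quantity is at least $\Stab_\rho(g_I)-\beta/2$.

Let $\bar p_i=p_i^+/\sum_lp_l^+$. Then $\sum_i|\bar p_i-p_i|\le2\sum_ip_i^-$, which has $L^2$ norm at most $2M\sqrt\alpha$. For small $\alpha$, passing from $p_I$ to $\bar p_I$ therefore changes the mean and the stability by at most $\beta/2$.

Finally, use one more Gaussian coordinate to assign each point to $B_i$ with probability $\bar p_i$. The Hermite expansion of $\bar p_I$ is a part of that of $1_{B_I}$. So the means agree and the stability does not decrease.
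\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The reduction is polynomial because $m$ and $|\Omega|$ are constants. In the yes case Lemma \ref{lem:yes} gives $C^*\le\eps$ for suitable parameters, since $2\eps/(2+\eps)<\eps$.

Consider the no case, and assume $\xi<1$. Lemma \ref{lem:sketch} turns an optimal tree into a hierarchy $H$ on $V$ with at most $M=32/\xi$ nodes and cost at most $C^*+\xi/2$. By \eqref{eq:tele},
\begin{equation}\label{eq:sound}
1-C^*-\xi/2\le\E_a\sum_{A\ne\text{root}}\mu(A')\Stab_\rho(g_{a,A}).
\end{equation}
Take $\tau,k$ from Lemma \ref{lem:inv}, and then $\eta,\Lambda$ from Lemma \ref{lem:inf}, decreasing $\eta$ if the yes case requires it. By Lemmas \ref{lem:means} and \ref{lem:inf}, all but an $M(\beta^{1/3}+\beta)$ fraction of the $a$ have the following property. For every node $A$, the function $g_{a,A}$ has mean within $\beta^{1/3}$ of $\mu(A)$, and all its influences $\Inf_j^{\le k}$ are below $\tau$.

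For such an $a$, apply Lemma \ref{lem:inv} to the functions of the leaves of $H$. We obtain a Gaussian hierarchy $H_a$ of the same shape. By \eqref{eq:tele} for $H_a$, the sum in \eqref{eq:sound} is at most
\[
1-c_{H_a}(\eps)+O(M\beta^{1/3})\le1-h(\eps)+O(M\beta^{1/3}).
\]
For every other $a$ the sum is at most $M$. Hence $C^*\ge h(\eps)-\xi/2-O(M^2\beta^{1/3})$. As $M$ depends only on $\xi$, a small enough $\beta$ completes the proof.
\end{proof}

\end{document}
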